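# Integrated rotated Gaussian approximation for fixed designs: universality, exactness and a topological obstruction

Claude

*Autonomous unpublished manuscript*

## Abstract

Integrated rotated Gaussian approximation removes a high-dimensional nuisance term from a Bayesian linear model by treating a projection of that term as Gaussian. Its original justification averages over a random design. We study fixed designs. The nuisance coefficients are drawn independently from a prior with infinite support and finite moments, such as a spike-and-slab prior, and a bounded number of them are moved into the parameter of interest. If the projected nuisance term has bounded prior variance relative to the noise, then a Gaussian approximation computable in polynomial time is nearly calibrated and nearly as accurate as every polynomial estimator of a given degree. For self-decomposable priors with an exponential moment, such as normal-gamma priors, it is nearly exact for all but a small fraction of the coefficients, on every design with bounded operator norm and column norms bounded below. Gaussianity can nevertheless fail. We give an integer-valued prior and sparse designs of bounded norm for which the conditional law of the nuisance term is a comb at every sufficiently small noise level. Our constants are free of the dimension but very large.

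## 1. Introduction

This article concerns Bayesian inference on a parameter $\beta$ of small dimension $p$ in the model
$$
y=X\beta+Z\alpha+\sigma\xi,\qquad \xi\sim N(0,I_n), \tag{1}
$$
where the $q$-dimensional nuisance parameter $\alpha$ has independent non-Gaussian entries. Let the columns of $M$ and $S$ be orthonormal bases of the column space of $X$ and of its orthogonal complement, and write
$$
u=M^{\mathrm T}(Z\alpha+\sigma\xi),\qquad w=S^{\mathrm T}y .
$$
Since $M^{\mathrm T}y=M^{\mathrm T}X\beta+u$ and $w$ does not involve $\beta$, the conditional law of $u$ given $w$ determines the marginal likelihood of $\beta$. The integrated rotated Gaussian approximation of van den Boom, Reeves & Dunson (2021) replaces this law by a Gaussian.

Their Theorem 2 bounds the resulting error on average over matrices $Z$ with independent Gaussian rows, drawn independently of $X$. The bound also involves two functionals of the unknown posterior. In applications, however, $Z$ is given, its columns are correlated, and one adjusts for it because it is related to $X$. We ask when the Gaussian approximation is justified for the design at hand.

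One obstruction is evident: a single nuisance coefficient can have a large effect on $u$. We therefore allow a bounded number of nuisance coefficients, called companions, to be moved into the parameter of interest. With this change we prove three things, for $\alpha$ drawn from a prior as in §2.1.

First, the Gaussian form costs nothing relative to estimators of bounded degree. If $u$ has bounded prior variance relative to $\sigma^2$, any fixed number of polynomial statistics of $w$ of fixed degree can be nearly recovered from a summary that nearly follows a Gaussian linear model. Nothing else is required of $Z$ (Theorem 1 and Corollary 1).

Second, accurate means suffice for accurate posteriors. Take a design of bounded norm split into well-conditioned blocks, and a prior whose characteristic function has no zeros. If a polynomial of bounded degree approximates the posterior mean of the regression function, then the method recovers the exact posterior of most blocks (Theorem 2). For self-decomposable priors with an exponential moment, such a polynomial always exists (Theorem 3).

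Third, there is another obstruction, which no bounded set of companions removes. For an integer-valued prior and a design built on a four-dimensional torus, $w$ nearly determines $u$ modulo one but leaves its integer part widely spread (Theorem 4).

## 2. Gaussian approximation with companions

### 2.1. Notation and assumptions

We write $\Pi(a\mid b)$ for a conditional law, $N(a\mid\mu,\Sigma)$ for a Gaussian density and $d_{\mathrm{TV}}$ for total variation distance. The Euclidean norm of a vector, matrix or tensor is $\|\cdot\|$, the operator norm is $\|\cdot\|_{\mathrm{op}}$, and $\|f\|_m=(E|f|^m)^{1/m}$.

The matrices $X$ and $Z$ and the scalar $\sigma$ are known, and $X$ has rank $p$. Throughout, the $\alpha_j$ are independent draws from a fixed prior with mean zero, unit variance, finite moments of all orders and infinite support. The parameter $\beta$ is independent of $\alpha$. Expectations refer to data generated from the model.

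Operation counts assume exact arithmetic and singular value decompositions, and access to the derivatives of the characteristic function of the prior. Constants that do not depend on the design are treated as given.

We repeatedly use the following fact. If two joint laws are within $\varepsilon$ in total variation, then their conditional laws are within $2\varepsilon$ in expected total variation.

### 2.2. Description of the method

For a set $J\subset\{1,\dots,q\}$ of companions, put $\tilde\beta=(\beta,\alpha_J)$ and $\tilde X=(X,Z_J)$. Define $\tilde M$ and $\tilde S$ from $\tilde X$ as $M$ and $S$ were defined from $X$.

A *summary of size $K$ and degree $D$* consists of a set $J$ with $|J|\le K$ and a statistic
$$
U=P(w)+\tau\zeta .
$$
Here $\tau>0$, $\zeta$ is an independent standard Gaussian vector, and $P$ has at most $K$ components. Each component is either a linear form in $w$ or a mean-zero polynomial of degree at most $D$ in $\tilde S^{\mathrm T}y$.

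Given $\tilde\beta$, the vector $(M^{\mathrm T}y,U)$ has a mean of the form $H\tilde\beta$ and a constant positive definite covariance $\Sigma$. We approximate its law by $N(H\tilde\beta,\Sigma)$ and mark everything computed in this Gaussian model with a hat. Thus
$$
\hat\Pi(\tilde\beta\mid y)\propto \Pi(\tilde\beta)\,N\{(M^{\mathrm T}y,U)\mid H\tilde\beta,\Sigma\}. \tag{2}
$$

Equation (2) is an integrated rotated Gaussian approximation for the enlarged parameter. Indeed,
$$
(M^{\mathrm T}y,U)-H\tilde\beta=B\tilde M^{\mathrm T}(y-\tilde X\tilde\beta)+h(\tilde S^{\mathrm T}y,\zeta)
$$
for a matrix $B$ and a polynomial map $h$. Put $\Omega=B^{\mathrm T}\Sigma^{-1}B$ and $\hat\mu=-\Omega^{+}B^{\mathrm T}\Sigma^{-1}h$. Completing the square shows that the likelihood in (2) is proportional to
$$
\exp\bigl[-\tfrac12\{\tilde M^{\mathrm T}(y-\tilde X\tilde\beta)-\hat\mu\}^{\mathrm T}\,\Omega\,\{\tilde M^{\mathrm T}(y-\tilde X\tilde\beta)-\hat\mu\}\bigr].
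$$
This has the form used by van den Boom et al. (2021), with two differences. The precision $\Omega$ may be singular, and $\hat\mu$ need not estimate the exact conditional mean in every direction.

**Algorithm 1.**

1. Compute by least squares a short list of polynomials in $w$, as specified in §S2 or §S3.
2. Decompose them into linear forms and nearly Gaussian polynomials, as in Lemma 2.
3. Let $J$ index the coefficients that carry a large weight in $u$ or in one of the linear forms. Form $U$ as in §S1.
4. Return the $\beta$-marginal of (2).

The dimension of Step 4 does not grow with $n$ or $q$.

### 2.3. Relation to other work

The analysis of van den Boom et al. (2021) rests on limit theorems for random projections (Diaconis & Freedman, 1984; Reeves, 2017). For designs with independent Gaussian entries, posterior marginals have been identified as Gaussian tilts of the prior by Celentano et al. (2023) and, for strongly log-concave priors, by Sáenz & Sur (2026). For deterministic designs, Lee et al. (2025) prove posterior central limit theorems at low signal-to-noise ratio, and Montanari & Wu (2024) sample the posterior when the spectrum of the Gram matrix is sufficiently narrow. Theorems 1–3 allow any pattern of correlation and any fixed bound on the signal-to-noise ratio.

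Our benchmark is the low-degree mean squared error of Schramm & Wein (2022). Montanari & Wein (2022) showed that approximate message passing attains this benchmark in rank-one matrix estimation. Corollary 1 is a statement of the same kind for a deterministic design.

Lemma 1 is a cumulant version of the central limit theorems of de Jong (1990) and Nualart & Peccati (2005). Lemma 2 adapts the decomposition of Gaussian polynomials due to De & Servedio (2014); see also Herry et al. (2024). Our observation is that the decomposition can be carried out using only observable polynomials, and that its pieces then follow a linear model.

Lemma 3 uses the interpolation idea of Barvinok (2016). The design in Theorem 4 and its cluster bound are modelled on the four-dimensional toric code (Dennis et al., 2002). The spreading of the integer part is analogous to the massless phase of abelian gauge theory (Fröhlich & Spencer, 1982).

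## 3. Examples of priors and designs

### 3.1. Bayesian variable selection

Let $y=A\theta+\sigma\xi$, where $\theta$ has $r$ independent entries from the prior. Each block $X$ of $p$ columns of $A$ gives an instance of (1), with $Z$ formed from the remaining columns.

The spike-and-slab prior $\lambda N(0,1/\lambda)+(1-\lambda)\delta_0$ satisfies the assumptions of §2.1, and its characteristic function is positive. Other slab variances are absorbed into $A$. For this prior, (2) is a mixture of at most $2^{p+K}$ Gaussians.

### 3.2. Self-decomposable shrinkage priors

A prior is *self-decomposable* if, for each $c\in(0,1)$, a draw $\theta_1$ has the same law as $c\theta_1$ plus an independent variable. Such laws are infinitely divisible, so their characteristic functions have no real zeros (Sato, 1999).

A normal variance mixture is self-decomposable whenever its mixing law is. Examples with an exponential moment include the Laplace prior and all normal-gamma priors (Griffin & Brown, 2010). For small shape parameters the latter have a pole at zero and are far from log-concave.

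### 3.3. A design on a torus

Consider the cubical lattice $(\mathbb Z/N\mathbb Z)^4$, which has $4N^4$ edges and $q=6N^4$ unit squares. Orient them by the coordinate axes and index $\alpha$ by the squares. Let $\partial$ be the boundary matrix, which maps a square to the signed sum of its four edges. Let $a$ equal $N^{-2}$ on the squares parallel to the first two axes and zero elsewhere. Set
$$
X=\begin{pmatrix}1\\0\end{pmatrix},\qquad Z=\begin{pmatrix}a^{\mathrm T}\\ \partial\end{pmatrix}. \tag{3}
$$
The prior is $N(0,s^2)$ rounded to the nearest integer. In this example we leave it unstandardized.

Here $\|a\|=1$, $\|Z\|_{\mathrm{op}}\le5$, and each column of $Z$ has at most five nonzero entries. The entries of $X^{\mathrm T}Z$ are $O(q^{-1/2})$, so $u$ is asymptotically Gaussian under the prior.

## 4. Analysis of the approximation

### 4.1. Accuracy for every design

**Theorem 1.** *Fix the prior, integers $p,k,D\ge1$, and $L\ge1$, $\varepsilon>0$. There is a constant $K$ with the following property. Suppose that $\|M^{\mathrm T}Z\|_{\mathrm{op}}\le L\sigma$, and let $f_1,\dots,f_k$ be polynomials in $w$ of degree at most $D$ with $\|f_i\|_2\le1$. Then there is a summary of size $K$ and degree $D$ such that*

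(a) *$d_{\mathrm{TV}}\{\Pi(M^{\mathrm T}y,U\mid\tilde\beta),\,N(H\tilde\beta,\Sigma)\}\le\varepsilon$ for every $\tilde\beta$;*

(b) *$\|f_i-E(f_i\mid U)\|_2\le\varepsilon$ for $i=1,\dots,k$.*

*The summary, $H$ and $\Sigma$ can be computed in $K(n+q)^{O(D)}$ operations.*

Part (a) is a calibration property. For every prior on $\beta$, (2) is within $2\varepsilon$ in expected total variation of the exact posterior given $(M^{\mathrm T}y,U)$. Its credible sets have their nominal Bayesian coverage up to $\varepsilon$.

Part (b) says that calibration is not bought by discarding information. For a complex-valued function $g$, define
$$
\Delta_D(g)=\min_{\deg f\le D}\|f(w)-E\{g(u)\mid w\}\|_2 .
$$
The polynomial may depend on the design in any way. It could, for example, be the output of a fixed number of message passing iterations with polynomial nonlinearities.

**Corollary 1.** *Fix the prior and $p,D,L,\varepsilon$. There is a constant $K$ such that, whenever $\|M^{\mathrm T}Z\|_{\mathrm{op}}\le L\sigma$, Algorithm 1 finds in $K(n+q)^{O(D)}$ operations a summary of size $K$ and degree $D$ that satisfies Theorem 1(a) and*
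$$
\|\hat E\{g(u)\mid U\}-E\{g(u)\mid w\}\|_2\le\Delta_D(g)+\varepsilon
$$
*for all measurable $g$ with $|g|\le1$.*

### 4.2. Exactness

In the setting of §3.1, call $A$ and a family of disjoint blocks of $p$ columns *$L$-bounded* if $\|A\|_{\mathrm{op}}\le L\sigma$ and each block has smallest singular value at least $\sigma/L$. For $p=1$ the second condition is a lower bound on the column norms. The matrix $A$ may be rank deficient, and different blocks may be perfectly correlated.

**Theorem 2.** *Suppose that the characteristic function of the prior has no real zeros. For all $p,L,\varepsilon$ there is $\delta>0$ such that, for each $D$, there is a constant $K$ with the following property. Let $A$ and its blocks be $L$-bounded, and suppose that some polynomial map $Q$ of degree at most $D$ satisfies*
$$
E\|Q(y)-E(A\theta\mid y)\|^2\le\delta\sigma^2r. \tag{4}
$$
*Then Algorithm 1 finds, in $K(n+r)^{O(D)}$ operations, summaries of size $K$ and degree $D$ such that, for all but at most $\varepsilon r$ blocks,*
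$$
E\,d_{\mathrm{TV}}\{\Pi(u\mid w),\hat\Pi(u\mid U)\}\le\varepsilon,\qquad
E\,d_{\mathrm{TV}}\{\Pi(\beta\mid y),\hat\Pi(\beta\mid y)\}\le2\varepsilon. \tag{5}
$$
*The second bound also holds if the prior on the block $\beta$ is replaced by any other prior.*

Theorem 2 covers spike-and-slab priors. Its only hypothesis on the posterior concerns the mean. For the priors of §3.2 that hypothesis is automatic.

**Theorem 3.** *Suppose that the prior is self-decomposable and that $E\exp(b|\theta_1|)<\infty$ for some $b>0$. For all $L$ and $\delta>0$ there is $D$ such that (4) can be satisfied for every $A$ with $\|A\|^2\le L^2\sigma^2r$. Consequently, (5) holds for all but at most $\varepsilon r$ blocks of every $L$-bounded design, with $D$ and $K$ depending only on the prior and $p,L,\varepsilon$.*

### 4.3. Failure of the Gaussian approximation

One might expect a sum of independent variables to stay nearly Gaussian under noisy linear observations, once its few influential terms are known. The next result shows that this is false.

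**Theorem 4.** *For every $\varepsilon>0$ there are $s$ and $\sigma_0>0$ with the following property. Fix any $\sigma\in(0,\sigma_0]$, $K$ and $D$. For all sufficiently large $N$, the model of §3.3 satisfies:*

(a) *for some function $b$, the variable $u-b(w)$ is within $\varepsilon$ of an integer with probability at least $1-\varepsilon$;*

(b) *for every $J$ with $|J|\le K$, $E\inf_G d_{\mathrm{TV}}\{\Pi(u\mid w,\alpha_J),G\}\ge1-\varepsilon$, where $G$ ranges over all Gaussian laws;*

(c) *$\Delta_D(g)\ge1-\varepsilon$ for $g(u)=\exp(2\pi iu)$.*

The failure holds on an interval of noise levels, so it does not come from tuning the model to a critical point. By (b), exact knowledge of the conditional mean and variance does not repair it. By (c), every polynomial estimator of bounded degree also fails.

## 5. Discussion

Under the conditions of §4.1, a suitably constructed Gaussian approximation is always nearly calibrated, and it loses only information that polynomials of bounded degree also lose. Theorem 3 gives priors for which almost nothing is lost on most blocks, and Theorem 4 shows that the loss can be nearly total.

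The constant $K$ comes from a regularity lemma and is far too large for Algorithm 1 to be practical as stated. Theorems 2 and 3 do not identify the exceptional blocks. We have not treated misspecified nuisance priors, or priors without moments such as the horseshoe. We also do not know whether the phenomenon in Theorem 4 can occur for a spike-and-slab prior with a Gaussian slab.

# Supplementary material

In §S1–§S4 we rescale so that $\sigma=1$. Constants denoted by $C$ never depend on the dimensions or on the design.

## S1. Proof of Theorem 1

Put $x=(\alpha,\xi)$ and $\mathcal E=\{(Z^{\mathrm T}b,b):X^{\mathrm T}b=0\}$. The linear forms in $w$ are exactly the variables $v^{\mathrm T}x$ with $v\in\mathcal E$.

For a symmetric tensor $T$ of order $l$, the Appell polynomial $W(T)$ is defined by linearity in $T$ and the formal identity
$$
\sum_{l\ge0}W(v^{\otimes l})/l!=\exp(v^{\mathrm T}x)/E\exp(v^{\mathrm T}x).
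$$
Its leading term is $\langle T,x^{\otimes l}\rangle$, and it has mean zero if $l\ge1$. Since $W(v^{\otimes l})$ is a polynomial in $v^{\mathrm T}x$, the polynomials in $w$ of degree at most $D$ are exactly the sums $\sum_{l\le D}W(T_l)$ with each $T_l$ a symmetric tensor over $\mathcal E$.

A *flattening* of $T$ is a matrix obtained by dividing its slots into two nonempty groups. A tensor of order at least two is *$\eta$-flat* if $\|T\|\le1$ and all its flattenings have operator norm at most $\eta$. A vector $T$ is $\eta$-flat if $\|T\|\le1$ and $|T_j|\le\eta$ for $j\le q$.

**Lemma 1.** *The following hold with $C$ depending only on the prior, $D$ and $m$.*

(i) *If $f=\sum_{l\le D}W(T_l)$, then $\|f\|_m\le C\max_l\|T_l\|$ and $\max_l\|T_l\|\le C\|f\|_2$.*

(ii) *If $m\ge3$ and $T^1,\dots,T^m$ are $\eta$-flat with orders between $1$ and $D$, then the joint cumulant of $W(T^1),\dots,W(T^m)$ is at most $C\eta$ in absolute value.*

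*Proof.* We use the diagram formula for Appell polynomials (Giraitis & Surgailis, 1986). It writes $E\prod_iW(T^i)$ as a sum over the partitions of all slots into blocks that each meet at least two tensors. In the term for a given partition, all slots of a block carry the same index $j$, and the block is weighted by the cumulant of $x_j$ whose order is the size of the block. The weighted product of the tensor entries is then summed over the indices. The joint cumulant is the same sum restricted to connected partitions.

Slots of one tensor that lie in the same block can be merged. This restricts the tensor to a diagonal, which increases neither its norm nor the operator norms of the remaining flattenings. Each index then occurs in at least two tensors. Summing one index at a time with the Cauchy–Schwarz inequality bounds each term by $C\prod_i\|T^i\|$. This proves the first bound in (i).

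For the second bound, expand $f$ in products of monic orthogonal polynomials of the coordinates. The coefficients of total degree $D$ equal those of the corresponding monomials. The norms of the products are bounded below because the prior has infinite support. Hence $\|T_D\|\le C\|f\|_2$. Subtract $W(T_D)$ and repeat.

For (ii), fix a connected partition. Suppose first that some index $j$ occurs in at least three tensors. Only $j\le q$ contributes, because Gaussian cumulants of order above two vanish. Summing over the other indices leaves at most $C\sum_{j\le q}\prod\|T^i(j,\cdot)\|$, with at least three factors. One factor is at most $\eta$, and the sum of the product of the others is at most one.

Otherwise every index joins exactly two tensors. The resulting graph is connected and has at least three vertices, so some tensor $T$ has two distinct neighbours. Contract $T$ with one neighbour along all their common indices. This applies a flattening of $T$ and gives a tensor of norm at most $C\eta$. The general bound, applied to the remaining graph, completes the proof. ∎

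**Lemma 2.** *Fix $k,D,\varepsilon$ and a nonincreasing function $\eta:\mathbb N\to(0,1]$. There is $K_0$ such that, for $f_1,\dots,f_k$ as in Theorem 1, one can find $m\le K_0$, at most $m$ symmetric tensors $T^1,T^2,\dots$ over $\mathcal E$, and polynomials $\Phi_i$ with*
$$
\|f_i-\Phi_i\{W(T^1),W(T^2),\dots\}\|_2\le\varepsilon .
$$
*The tensors have norm at most one and orders between $1$ and $D$, and those of order at least two are $\eta(m)$-flat. The $\Phi_i$ have degree at most $2^D$ and coefficients bounded by $m$.*

*Proof.* We use induction on $D$. The case $D=1$ is immediate. Let $T_i$ be the tensor of order $D$ in the expansion of $f_i$, so that $\|T_i\|\le C_0$ for some $C_0\ge1$. The thresholds $\eta_1,\eta_2,\dots$ are specified below.

We build subspaces $\mathcal V_0=\{0\}\subset\mathcal V_1\subset\cdots$ in rounds. In round $j$, consider the residuals of the $T_i$ after orthogonal projection onto the current subspace. Whenever a flattening of a residual has a singular value above $\eta_j$, take the corresponding unit singular vectors $b$ and $b'$. These are symmetric tensors over $\mathcal E$. Add the symmetrization of $b\otimes b'$ to the subspace, and continue until no such singular value remains.

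Each addition lowers the sum of the squared residual norms by at least $\eta_j^2$. Each added tensor has norm at most one and distance at least $\eta_j/C_0$ from the previous subspace. Hence the number of generators of $\mathcal V_j$, and the coefficients of the projections of the $T_i$ in these generators, are bounded in terms of $k$, $C_0$ and $\eta_1,\dots,\eta_j$.

For any $\varepsilon_1>0$, one of the first $\lceil kC_0^2/\varepsilon_1^2\rceil$ rounds, say round $j$, lowers the sum of squares by at most $\varepsilon_1^2$. For that round,
$$
T_i=V_i+E_i+R_i,\qquad V_i\in\mathcal V_{j-1},\quad\|E_i\|\le\varepsilon_1,
$$
where $R_i/C_0$ is $\eta_j$-flat. Choose $\varepsilon_1$ so that $\|W(E_i)\|_2\le\varepsilon/2$. Comparing leading terms gives
$$
f_i=W(E_i)+W(R_i)+\sum_l c_{il}W(b_l)W(b_l')+f_i',
$$
where $f_i'$ is a polynomial in $w$ of degree below $D$. The number of terms, the $|c_{il}|$ and the $\|f_i'\|_2$ have bounds that involve only the thresholds $\eta_1,\dots,\eta_{j-1}$.

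Apply the induction hypothesis to rescaled versions of the $f_i'$, $W(b_l)$ and $W(b_l')$. The approximation errors are polynomials in $x$ of degree at most $D2^D$, so Lemma 1(i) controls their fourth moments. A sufficiently fine accuracy, again involving only $\eta_1,\dots,\eta_{j-1}$, therefore makes the total error after substitution at most $\varepsilon$.

Suppose the inductive step returns the value $m'$. After adjoining the tensors $R_i/C_0$, we can take $m=\psi(m')$ for an increasing function $\psi$ that does not involve $\eta_j$. Run the inductive step with the function $\eta\circ\psi$, let $K'$ be its bound on $m'$, and set $\eta_j=\eta\{\psi(K')\}$. This defines the thresholds recursively, independently of the design, and makes all tensors of order at least two $\eta(m)$-flat. ∎

*Proof of Theorem 1.* Apply Lemma 2 with accuracy $\varepsilon/2$ and a function $\eta(\cdot)$ to be chosen. Write $\eta=\eta(m)$.

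Consider the tensors of order one together with the rows of $M^{\mathrm T}Z/L$. Let $J$ contain each $j\le q$ at which one of these vectors exceeds $\eta^{1/2}$ in absolute value. Then $|J|\le(m+p)/\eta$.

The linear forms in $\tilde S^{\mathrm T}y$ correspond to $\tilde{\mathcal E}=\{v\in\mathcal E:v_J=0\}$, which has codimension at most $|J|$ in $\mathcal E$. Project every slot of each tensor of order at least two onto $\tilde{\mathcal E}$. The tensor remains $\eta$-flat and changes in norm by at most
$$
D|J|^{1/2}\eta\le D(m+p)^{1/2}\eta^{1/2}.
$$
Let $P(w)$ list the Appell polynomials of the projected tensors and of the unchanged tensors of order one, and put $U=P(w)+\tau\zeta$. By Lemma 1(i) and Hölder's inequality,
$$
\|f_i-\Phi_i(U)\|_2\le\varepsilon/2+C_m(\tau+\eta^{1/2})\qquad(\tau\le1).
$$
Choosing $\tau=\tau(m)$ and $\eta(m)$ small enough proves (b).

For (a), write
$$
(M^{\mathrm T}y,U)=H\tilde\beta+V+(M^{\mathrm T}\xi,\tau\zeta).
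$$
The vector $V$ is a function of $S^{\mathrm T}\xi$ and the $\alpha_j$ with $j\notin J$. It is therefore independent of $\tilde\beta$ and of the last term. Up to the factor $L$ in its first $p$ components, it consists of Appell polynomials of $\eta^{1/2}$-flat tensors.

Fix $m$ and consider any sequence of such vectors with $\eta\to0$. Along a subsequence their covariances converge, and by Lemma 1(ii) they converge in law to a Gaussian. Adding the nondegenerate Gaussian vector $(M^{\mathrm T}\xi,\tau\zeta)$ turns this into convergence in total variation. Hence (a) holds if $\eta(m)$ is small enough. We may take $\eta(\cdot)$ nonincreasing, and then $|J|\le(K_0+p)/\eta(K_0)$.

The construction uses a bounded number of singular value decompositions and projections of arrays of size $(n+q)^{O(D)}$. The diagram formula gives $\Sigma$ at the same order of cost. ∎

## S2. Proof of Corollary 1

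Put $u_0=M^{\mathrm T}Z\alpha$ and let $h$ be the convolution of $g$ with $N(0,I_p)$. Then $E\{g(u)\mid w\}=E\{h(u_0)\mid w\}$. The function $h$ is bounded by one and is $1$-Lipschitz, and $E\|u_0\|^2\le pL^2$.

Extend $h$ periodically from a large cube and take a Fejér mean of high order. For any $\varepsilon_1>0$ this gives a finite set $\mathcal F$ of frequencies, independent of $g$ and of the design, and coefficients $|c_\omega|\le1$ such that
$$
\Bigl\|h(u_0)-\sum_{\omega\in\mathcal F}c_\omega\exp(i\omega^{\mathrm T}u_0)\Bigr\|_2\le\varepsilon_1 .
$$
Let $f_\omega$ be the orthogonal projection of $\exp(i\omega^{\mathrm T}u_0)$ onto the polynomials in $w$ of degree at most $D$. The entries of its normal equations are computed by expanding in the independent coordinates of $x$. Since projection is a contraction, $\sum c_\omega f_\omega$ is within $\Delta_D(g)+\varepsilon_1$ of $E\{g(u)\mid w\}$.

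Apply Theorem 1 with accuracy $\varepsilon_2$ to the real and imaginary parts of the $f_\omega$. The variable $E\{g(u)\mid U\}$ is the best approximation of $E\{g(u)\mid w\}$ by a function of $U$. Therefore
$$
\|E\{g(u)\mid U\}-E\{g(u)\mid w\}\|_2\le\Delta_D(g)+\varepsilon_1+2|\mathcal F|\varepsilon_2 .
$$
By Theorem 1(a), replacing $E\{g(u)\mid U\}$ by $\hat E\{g(u)\mid U\}$ adds at most $(8\varepsilon_2)^{1/2}$. Choose $\varepsilon_1$ and then $\varepsilon_2$ small. ∎

## S3. Proof of Theorem 2

Fix a block and $\varepsilon_1>0$. Put $t=M^{\mathrm T}y$, and let $F(\cdot\mid w)$ be the conditional density of $t$ given $w$. With $\nu=\Pi(u_0\mid w)$ and $B=M^{\mathrm T}X$, this density is
$$
F_{\nu,B}=\nu*N(0,I_p)*\Pi(B\beta).
$$

*The score on the unit ball determines the law of $u$.* Let $\mathcal K$ be the set of pairs $(\nu,B)$ such that $\nu$ has second moment at most $pL^2/\varepsilon_1$ and $\|B\|_{\mathrm{op}}\le L$. It is compact when $\nu$ carries the weak topology. The pair determined by $w$ lies in $\mathcal K$ with probability at least $1-\varepsilon_1$.

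Let $\|\cdot\|_*$ denote the Lebesgue $L^2$ norm on the unit ball of $\mathbb R^p$. On $\mathcal K$, the densities $F_{\nu,B}$ are bounded below on that ball by some $c_0>0$, and $\nabla\log F_{\nu,B}$ depends continuously on $(\nu,B)$ in $\|\cdot\|_*$.

For fixed $B$, this gradient determines $\nu$. Indeed, a Gaussian convolution is real analytic, so its logarithmic gradient on a ball determines it. We can then divide by the nonvanishing characteristic functions of the other two factors.

The map $\nu\mapsto\nu*N(0,I_p)$ is continuous into total variation. By compactness there is $\delta_1>0$, independent of $D$, such that for $(\nu,B)$ and $(\nu',B)$ in $\mathcal K$,
$$
\|\nabla\log F_{\nu,B}-\nabla\log F_{\nu',B}\|_*\le4\delta_1
\ \Longrightarrow\
d_{\mathrm{TV}}\{\nu*N(0,I_p),\nu'*N(0,I_p)\}\le\varepsilon_1. \tag{6}
$$

*The score is close to a polynomial.* We may take $Q$ to be the least squares polynomial. Put $G_w(t)=M^{\mathrm T}Q(Sw+Mt)-t$. Tweedie's formula gives $\nabla\log F(t\mid w)=M^{\mathrm T}E(A\theta\mid y)-t$. Thus
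$$
E\bigl[1\{(\nu,B)\in\mathcal K\}\,\|\nabla\log F(\cdot\mid w)-G_w\|_*^2\bigr]\le e_X/c_0,
$$
where $e_X=E\|M^{\mathrm T}\{Q(y)-E(A\theta\mid y)\}\|^2$.

For every $v$ we have $\|M^{\mathrm T}v\|\le L\|X^{\mathrm T}v\|$, and the sum of $\|X^{\mathrm T}v\|^2$ over the blocks is at most $L^2\|v\|^2$. By (4), the $e_X$ therefore sum to at most $L^4\delta r$. Take $\delta=\varepsilon c_0\delta_1^2\varepsilon_1/L^4$. Then all but at most $\varepsilon r$ blocks have $e_X\le c_0\delta_1^2\varepsilon_1$. For such a block, with probability at least $1-2\varepsilon_1$,
$$
(\nu,B)\in\mathcal K,\qquad\|\nabla\log F(\cdot\mid w)-G_w\|_*\le\delta_1. \tag{7}
$$

*The summary retains the polynomial.* The coefficients of $G_w(t)$, as a polynomial in $t$, are a bounded number of polynomials in $w$ of degree at most $D$.

Their norms are also bounded. Since $Q$ is a projection, $G_w(t)$ has bounded second moment. The vector $t$ contains the independent summand $M^{\mathrm T}\xi$, and Hermite expansion in this summand shows that each differentiation in $t$ multiplies the $L^2$ norm by at most $D^{1/2}$. Taylor expansion from $t$ to $0$, Hölder's inequality and Lemma 1(i) then bound the coefficients.

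Apply Theorem 1 to these coefficients after rescaling. Choose the accuracy at most $\varepsilon_1$, and so fine that
$$
\|G_w-E(G_w\mid U)\|_*\le\delta_1 \tag{8}
$$
with probability at least $1-\varepsilon_1$.

Let $w'$ be a conditionally independent copy of $w$ given $U$. With probability at least $1-6\varepsilon_1$, both copies satisfy (7) and (8), and then (6) applies. Since $\Pi(u\mid U)$ is the conditional average of $\Pi(u\mid w')$,
$$
E\,d_{\mathrm{TV}}\{\Pi(u\mid w),\Pi(u\mid U)\}\le7\varepsilon_1 .
$$
Theorem 1(a) adds at most $2\varepsilon_1$. Taking $\varepsilon_1=\varepsilon/9$ proves the first bound in (5).

Finally, take any prior on $\beta$. In the joint law of $(\beta,w,U,u)$, replace $\Pi(u\mid w)$ by $\hat\Pi(u\mid U)$. This changes the law by at most $\varepsilon$ in total variation and turns the posterior of $\beta$ into $\hat\Pi(\beta\mid y)$. The second bound follows. ∎

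## S4. Proof of Theorem 3

We first show that slightly smoothed functions of the data are close to polynomials. We then show that this smoothing barely changes the posterior mean.

Fix $\kappa\in(0,1/2)$. Let $k(x)$ be the density proportional to $\{(\ell x-\sin\ell x)/(\ell x)^3\}^2$, with $\ell$ so large that its variance is at most $\kappa^2$. It is symmetric and entire, and
$$
k(x)\ge C^{-1}(1+|x|)^{-4}\quad(x\in\mathbb R),\qquad
|k(z)|\le Ce^{2\ell|\operatorname{Im}z|}(1+|z|)^{-4}\quad(z\in\mathbb C). \tag{9}
$$
By the Paley–Wiener theorem, its Fourier transform vanishes outside $[-2\ell,2\ell]$.

Let $\theta'$ have independent entries with density $k$, and let $\xi'$ be standard Gaussian, both independent of everything else. For $t\ge1+\kappa$, put
$$
\tilde y=y+A\theta'+(t-1)^{1/2}\xi'.
$$

**Lemma 3.** *For each $\varepsilon>0$ there is $D$, depending only on the prior, $\kappa$ and $\varepsilon$, such that for every square-integrable $f(\tilde y)$, the variable $E\{f(\tilde y)\mid y\}$ is within $\varepsilon\|f(\tilde y)\|_2$ of a polynomial in $y$ of degree at most $D$.*

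*Proof.* It suffices to treat bounded $f$. Let $\Pi_1$ be the prior, $\varphi$ its characteristic function, and $\rho=k*\Pi_1$. The density $\rho$ also satisfies (9). Let $\chi$ be smooth and compactly supported, with $\chi=1$ on $[-2\ell,2\ell]$.

The function $\varphi$ is holomorphic in a strip and has no real zeros. For $c$ in a complex neighbourhood of $[0,1]$, the ratio $\chi(\omega)/\varphi(c\omega)$ is therefore the Fourier transform of a function $e_c$ that depends holomorphically on $c$ in $L^1\{(1+|x|)^4dx\}$. Put $h_c=\rho*e_c$ and
$$
T_cg(\theta_1)=\int g(x)\,h_c(x-c\theta_1)\,dx .
$$
By (9),
$$
|h_c(x-c\theta_1)|\le Ce^{2\ell|\operatorname{Im}c||\theta_1|}(1+|\theta_1|)^4\rho(x).
$$
The exponential moment now shows that, near $[0,1]$, $T_c$ is a holomorphic family of Hilbert–Schmidt operators from $L^2(\rho)$ to $L^2(\Pi_1)$.

For $c\in[0,1]$, self-decomposability provides a variable with characteristic function $\varphi(\omega)/\varphi(c\omega)$, and $h_c$ is the convolution of its law with $k$. Hence $T_c$ is a Markov operator with a strictly positive kernel, and
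$$
T_c1=1,\qquad E\,T_cg(\theta_1)=\int g\rho .
$$
These identities extend to complex $c$ by holomorphy.

For $c\in[0,1]$, the norm of $T_c$ on mean-zero functions is below one. Otherwise compactness would give a nonconstant function attaining equality in Jensen's inequality, which positivity of the kernel excludes. By continuity, $\|T_c\|_{\mathrm{op}}\le1$ on a simply connected neighbourhood $\mathcal O$ of $[0,1]$. Shrink $\mathcal O$ so that $|c|^2<1+\kappa$ on it.

Let $V_c$ map the $l$th normalized Hermite polynomial for $N(0,t)$ to $(c/t^{1/2})^l$ times the one for $N(0,1)$. It is also a holomorphic family of contractions on $\mathcal O$. Apply $T_c^{\otimes r}\otimes V_c^{\otimes n}$ to the function $(x,e)\mapsto f(Ax+e)$ and call the result $F_c$. Then $F_c$ is holomorphic in $c$, and $\|F_c\|_2\le\|f(\tilde y)\|_2$.

For $c\in[0,1]$, Mehler's formula gives
$$
F_c=\iint f(v)\,N\{v\mid cy+Ax,(t-c^2)I_n\}\prod_{j=1}^r h_c(x_j)\,dx\,dv .
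$$
Thus $F_1=E\{f(\tilde y)\mid y\}$. Differentiating under the integral shows that the $l$th Taylor coefficient of $F_c$ at zero is a polynomial in $y$ of degree at most $l$.

Let $\psi$ map the unit disc conformally onto $\mathcal O$, with $\psi(0)=0$, and let $\psi(z_0)=1$. The $l$th Taylor coefficient of $F_{\psi(z)}$ is again a polynomial of degree at most $l$. By Cauchy's estimate its norm is at most $\|f(\tilde y)\|_2$. Truncating at order $D$ and evaluating at $z_0$ gives relative error at most $|z_0|^{D+1}/(1-|z_0|)$. ∎

*Proof of Theorem 3.* The component of $y$ orthogonal to the columns of $A$ is independent noise, so we may assume that $n\le r$. Let $I(t)$ and $\tilde I(t)$ be the expected squared norms of the scores of $A\theta+t^{1/2}\xi$ and $A(\theta+\theta')+t^{1/2}\xi$.

Adding independent noise replaces a score by its conditional expectation, so $\tilde I(t)\le I(t)\le r/t$. By self-decomposability, for $t\ge1$ the vector $y$ has the law of $t^{-1/2}(A\theta+t^{1/2}\xi)$ plus independent noise. Therefore $I(1)\le tI(t)$.

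By de Bruijn's identity, $I/2$ and $\tilde I/2$ are the derivatives in $t$ of the two differential entropies. The difference of these entropies is nonnegative. At $t=1$ it equals the mutual information between $\theta'$ and $y+A\theta'$, which is at most $E\|A\theta'\|^2/2$. Hence
$$
\int_1^\infty\{I(t)-\tilde I(t)\}\,dt\le\kappa^2L^2r .
$$
Choose $t\in[1+\kappa,1+2\kappa]$ at which the integrand is at most $\kappa L^2r$. The scores $s$ of $y$ and $\tilde s$ of $\tilde y$ then satisfy
$$
E\|s(y)-\tilde s(\tilde y)\|^2=I(1)-\tilde I(t)\le(2+L^2)\kappa r .
$$
Condition on $y$ and apply Lemma 3 to each component of $\tilde s$. This gives a polynomial map within $\{(2+L^2)\kappa r\}^{1/2}+\varepsilon r^{1/2}$ of $s(y)$ in $L^2$. Since $E(A\theta\mid y)=y+s(y)$, taking $\kappa$ and $\varepsilon$ small proves (4). The last assertion follows from Theorem 2. ∎

## S5. Proof of Theorem 4

We use two facts about the torus.

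First, if $x$ is an integer vector on the squares and $\partial x=0$, then $a^{\mathrm T}x\in\mathbb Z$. Indeed, the projection of $x$ onto the first two axes has no boundary, so it is constant on the $N^2$ squares of that two-dimensional torus.

Second, a closed walk of length $l<N$ lifts to a closed walk in $\mathbb Z^4$. Exchanging adjacent steps shows that it is the boundary of a signed sum of at most $l^2$ squares.

**Lemma 4.** *For every $\varepsilon>0$ there is $\sigma_0$ such that, for all $s$, all $\sigma\le\sigma_0$ and all large $N$, some function $b$ satisfies $E\operatorname{dist}\{u-b(w),\mathbb Z\}\le\varepsilon$.*

*Proof.* Write $w=\partial\alpha+e$, and let $\phi$ be the Gaussian density of $e$. Let $\Lambda$ be the lattice of divergence-free integer flows on the edges. Draw a conditionally independent copy $e'$ of $e$ given the coset $e+\Lambda$. This coset equals $w+\Lambda$, so $e'$ can be generated from $w$.

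Split the flow $j=e-e'\in\Lambda$ according to the connected components of its support. Each component lies in $\Lambda$. Fix a connected flow $\gamma\in\Lambda$ whose absolute entries sum to $l$. Comparing the conditional probabilities of $j$ and $j-\gamma$ gives
$$
\operatorname{pr}(\gamma\text{ is a component of }j\mid e)\le\min\{1,\phi(e-\gamma)/\phi(e)\}.
$$
Bounding the minimum by the square root of the ratio and averaging gives $\exp\{-\|\gamma\|^2/(8\sigma^2)\}\le\exp\{-l/(8\sigma^2)\}$.

Each such $\gamma$ is traced by a closed walk of length $l$, so there are at most $N^48^l$ of them. For small $\sigma$, the event $\mathcal G$ that all components have $l<N$ therefore has probability tending to one.

For each $\gamma$ with $l<N$, fix an integer vector $x_\gamma$ with $\partial x_\gamma=\gamma$, $|a^{\mathrm T}x_\gamma|\le l^2/N^2$ and $x_{-\gamma}=-x_\gamma$. On $\mathcal G$, the flow $w-e'=\partial\alpha+j$ equals $\partial\alpha'$ for some integer vector $\alpha'$. Whenever such an $\alpha'$ exists, put $b=a^{\mathrm T}\alpha'$, and otherwise put $b=0$. By the first fact, on $\mathcal G$,
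$$
b-a^{\mathrm T}\alpha\equiv\sum_\gamma a^{\mathrm T}x_\gamma\pmod 1,
$$
where the sum is over the components of $j$.

The joint density of $(e,j)$ is $\phi(e)\phi(e-j)$ divided by a $\Lambda$-periodic function of $e$. Exchanging $e$ and $e'$ on one component preserves this density and reverses the sign of that component. The cross terms therefore vanish, and
$$
E\Bigl\{1_{\mathcal G}\Bigl(\sum_\gamma a^{\mathrm T}x_\gamma\Bigr)^2\Bigr\}\le\sum_{l\ge1}l^48^l\exp\{-l/(8\sigma^2)\}.
$$
The right-hand side tends to zero with $\sigma$, and $u-a^{\mathrm T}\alpha\sim N(0,\sigma^2)$. Fixing a suitable value of the auxiliary randomness makes $b$ a function of $w$. ∎

**Lemma 5.** *There is an absolute constant $C$ such that, for all large $s$ and every $K$, the laws of $(w,\alpha_J,u)$ and $(w,\alpha_J,u+1)$ are within $C/s+o(1)$ in total variation as $N\to\infty$, uniformly in $\sigma$ and in $|J|\le K$.*

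*Proof.* Pass to the dual lattice, in which cubes become edges and squares become squares. The boundary map from cubes to squares becomes the curl operator $d$. It satisfies $\partial d=0$, $a^{\mathrm T}d=0$ and $\|d\|_{\mathrm{op}}^2\le24$.

The vector $a$ becomes a flux of $N^{-2}$ through each dual square parallel to the last two axes. There is a function $\psi$ on the dual edges with $d\psi\equiv a\pmod1$. To see this, subtract one unit from one square of the two-dimensional torus. The total flux is then zero, so it is a curl. Extend the solution constantly along the first two axes.

Let $\alpha$ be the rounding of $G\sim N(0,s^2I)$. Write
$$
G=d\phi+G',\qquad\phi\sim N(0,s^2I/48),
$$
where $G'$ is an independent Gaussian vector with covariance at least $s^2I/2$.

For large $s$, each entry of $\phi$ has density at least $0.99$ modulo one. Its law is therefore a mixture $0.99\mu_0+0.01\mu_1$, where $\mu_0$ is uniform modulo one. Call a dual edge *open* if its entry was drawn from $\mu_1$, or if it borders a square in $J$.

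Let $l_e$ be the number of edges in the open cluster of an edge $e$, with $l_e=0$ if $e$ is closed. Each edge meets fourteen others, so the clusters of $\mu_1$-edges are dominated by a subcritical branching process. The at most $4K$ other open edges merge boundedly many of these clusters. Hence
$$
\max_eE(l_e^4)\le C_K,\qquad\sum_eE(l_e^4)\le CN^4+C_K .
$$

Add a gradient to $\psi$ so that it vanishes on a spanning tree of each open cluster. On any other open edge $e$, the value $\psi_e$ is the circulation around a cycle of length at most $l_e$. If $l_e<N$, the second fact shows that $\psi_e\equiv\chi_e\pmod1$ for some $|\chi_e|\le l_e^2/N^2$. If $l_e\ge N$, the same is trivially true. Put $\chi=0$ on all remaining edges and $a'=a-d\chi$. Then $E\|a'\|^2\le C$ for large $N$.

Given the mixture labels, construct $\phi^*$ with the same conditional law as $\phi$, such that $\phi^*=\phi$ on open edges and $\phi^*\equiv\phi-\psi\pmod1$ on closed edges. This is possible because $\mu_0$ is uniform modulo one. Put
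$$
G^*=d\phi^*+G'+a'.
$$
Conditioning on the labels and $\phi^*$, and shifting $G'$, shows that the laws of $G^*$ and $G$ are within $E\|a'\|/s\le C/s$ in total variation.

On every edge, $\phi^*-\phi\equiv\chi-\psi\pmod1$. Therefore
$$
x=G^*-G=a+d(\phi^*-\phi-\chi)
$$
is an integer vector, with $\partial x=\partial a=0$ and $a^{\mathrm T}x=1$. For $j\in J$, the integer $x_j$ equals $a'_j$, and $E|a_j'|\le C_K/N^2$. So $x_J=0$ with probability tending to one. On that event, the rounding $\alpha+x$ of $G^*$ leaves $w$ and $\alpha_J$ unchanged and increases $u$ by one. ∎

*Proof of Theorem 4.* Choose $s$ and $\sigma_0$ so that the errors in Lemmas 4 and 5 are at most $\varepsilon_1$ for large $N$, where $\varepsilon_1$ is small in terms of $\varepsilon$. Part (a) follows from Markov's inequality.

For (b), write $P=\Pi(u\mid w,\alpha_J)$ and $\eta=\varepsilon_1^{1/3}$. Let $\mathcal C$ be the $\eta$-neighbourhood of $b(w)+\mathbb Z$. With probability at least $1-2\eta$, we have $P(\mathcal C)\ge1-\eta$, and $P$ is within $\eta$ in total variation of its translate by one.

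A Gaussian with variance at least one gives $\mathcal C$ mass $O(\eta)$. A Gaussian with smaller variance gives mass at least $1-R^{-2}$ to an interval of length $2R$, for any integer $R\ge1$. Comparing $R$ disjoint translates of that interval shows that $P$ gives it mass at most $1/R+2R^2\eta$. Taking $R$ large and then $\eta$ small proves (b).

For (c), standardize the prior and apply Corollary 1 with accuracy $\varepsilon_1$. The size of the resulting $J$ is bounded independently of $N$. By Lemma 5 and Theorem 1(a), the laws of $(U,\alpha_J,u)$ and $(U,\alpha_J,u+1)$ in the Gaussian model are within $3\varepsilon_1$.

In that model, $u$ given $(U,\alpha_J)$ is Gaussian with a constant variance $v$. Thus $d_{\mathrm{TV}}\{N(0,v),N(1,v)\}\le3\varepsilon_1$, which forces $v\to\infty$ as $\varepsilon_1\to0$. We also have $|\hat E\{g(u)\mid U\}|\le\exp(-2\pi^2v)$, whereas Lemma 4 gives $\|E\{g(u)\mid w\}\|_2\ge1-2\pi\varepsilon_1$. Corollary 1 then yields
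$$
\Delta_D(g)\ge1-(2\pi+1)\varepsilon_1-\exp(-2\pi^2v)\ge1-\varepsilon. \qquad ∎
$$

## References

Barvinok, A. (2016). *Combinatorics and Complexity of Partition Functions*. Springer.

Celentano, M., Fan, Z., Lin, L. & Mei, S. (2023). Mean-field variational inference with the TAP free energy: geometric and statistical properties in linear models. arXiv:2311.08442.

De, A. & Servedio, R. A. (2014). Efficient deterministic approximate counting for low-degree polynomial threshold functions. *Proc. 46th ACM Symp. Theory of Computing*.

de Jong, P. (1990). A central limit theorem for generalized multilinear forms. *J. Mult. Anal.* **34**, 275–89.

Dennis, E., Kitaev, A., Landahl, A. & Preskill, J. (2002). Topological quantum memory. *J. Math. Phys.* **43**, 4452–505.

Diaconis, P. & Freedman, D. (1984). Asymptotics of graphical projection pursuit. *Ann. Statist.* **12**, 793–815.

Fröhlich, J. & Spencer, T. (1982). Massless phases and symmetry restoration in abelian gauge theories and spin systems. *Commun. Math. Phys.* **83**, 411–54.

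Giraitis, L. & Surgailis, D. (1986). Multivariate Appell polynomials and the central limit theorem. In *Dependence in Probability and Statistics*. Birkhäuser.

Griffin, J. E. & Brown, P. J. (2010). Inference with normal-gamma prior distributions in regression problems. *Bayesian Anal.* **5**, 171–88.

Herry, R., Malicet, D. & Poly, G. (2024). Limit distributions for polynomials with independent and identically distributed entries. Preprint.

Lee, S., Deb, N. & Mukherjee, S. (2025). CLT in high-dimensional Bayesian linear regression with low SNR. arXiv:2507.23285.

Montanari, A. & Wein, A. S. (2022). Equivalence of approximate message passing and low-degree polynomials in rank-one matrix estimation. arXiv:2212.06996.

Montanari, A. & Wu, Y. (2024). Provably efficient posterior sampling for sparse linear regression via measure decomposition. arXiv:2406.19550.

Nualart, D. & Peccati, G. (2005). Central limit theorems for sequences of multiple stochastic integrals. *Ann. Prob.* **33**, 177–93.

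Reeves, G. (2017). Conditional central limit theorems for Gaussian projections. arXiv:1612.09252.

Sáenz, M. & Sur, P. (2026). Characterizing finite-dimensional posterior marginals in high-dimensional GLMs via leave-one-out. arXiv:2601.00091.

Sato, K. (1999). *Lévy Processes and Infinitely Divisible Distributions*. Cambridge University Press.

van den Boom, W., Reeves, G. & Dunson, D. B. (2021). Approximating posteriors with high-dimensional nuisance parameters via integrated rotated Gaussian approximation. *Biometrika* **108**, 269–82. arXiv:1909.06753.
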